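# The Most Distinguishable Dimension of Wasserstein Two-Sample Tests on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples on a $d$-dimensional manifold can be compared by mapping them to $\mathbb R^k$ and computing the Wasserstein distance between the images. Wang, Chen, Zhao, Liao and Xie asked which $k$ gives the smallest type-II risk, and called it the *most distinguishable dimension*. We study this question in the minimax sense for $s$-Hölder densities. For $s\ge 3d/4$ the answer is exactly three, whatever the value of $d$. For $s<d/4$ it is of order $\log n$, where $n$ is the sample size. In between it is at least three, and every diverging sequence of dimensions suffices. We also determine the cost of using too few dimensions. Projections to the line or the plane detect separation $n^{-s/(2s+d)+o(1)}$ and no less, which is only the estimation rate. For $s<d/4$, dimensions $1\ll k\ll\log n$ give exactly $n^{-3s/(4s+2d)+o(1)}$.

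*Keywords:* Hölder densities, projected Wasserstein distance, random matching, two-sample testing.

## 1 Introduction

Two-sample testing asks whether two collections of observations have the same distribution. When the observations lie on a manifold of small dimension $d$, a natural test maps them to $\mathbb R^k$ by a nonlinear projection $f$. It rejects when the Wasserstein distance $\mathcal W(f_\#\hat p_n,f_\#\hat q_n)$ between the projected empirical distributions is large.

Wang et al. [1] project by the charts of the manifold, so that $k=d$. They then define the most distinguishable dimension as the $k$ for which the best projection and threshold give the smallest type-II risk at a given level. They leave its characterization open.

Three guesses are natural. One is $k=1$, because a measurable map to the line need not lose information. Another is $k=d$. A third is the number of bins of an optimal histogram, because sending the bins to the vertices of a simplex turns $\mathcal W$ into total variation. We show that none of these is the answer in general. What decides the answer is how little the cost of a random matching in $\mathbb R^k$ can fluctuate.

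### 1.1 Summary of main results

We observe $n$ points from each of two $s$-Hölder densities $p,q$, and test $p=q$ against $\|p-q\|_1\ge n^{-\gamma}$. Let $\gamma(k)$ be the best exponent attainable by a Wasserstein test after projection to $\mathbb R^k$. Three values appear:
$$
\gamma_{\rm est}=\frac{s}{2s+d},\qquad \gamma_{\rm mid}=\frac{3s}{4s+2d},\qquad \gamma_{\rm opt}=\frac{2s}{4s+d}.
$$
The last is the minimax exponent among all tests. Note that $\gamma_{\rm mid}<\gamma_{\rm opt}$ exactly when $s<d/4$.

| Projection dimension | Smoothness | $\gamma(k)$ | Result |
|---|---|---|---|
| $k\ge3$ | $s\ge 3d/4$ | $\gamma_{\rm opt}$ | Theorem 1 |
| $k=1,2$ | all $s$ | $\gamma_{\rm est}$ | Theorem 2 |
| $1\ll k\ll\log n$ | all $s$ | $\min\{\gamma_{\rm opt},\gamma_{\rm mid}\}$ | Theorem 3 |
| $k\ge C\log n$ | $s<d/4$ | $\gamma_{\rm opt}$ | Theorem 4 |

**Three dimensions.** Our projection sends most observations to a uniform background that carries no information. This background forces the optimal transport potential to be almost constant. The other observations are placed in small holes in the background, where they contribute a total variation statistic.

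**Two dimensions.** No planar configuration can flatten the potential in this way. The fluctuations of the statistic then hide alternatives below the estimation rate.

**Rough densities.** For $s<d/4$, the signal is carried by far fewer than $\sqrt n$ close pairs of observations. The remaining observations must contribute an almost deterministic cost. We show that this requires $k\gtrsim\log n$, and we achieve it using codes with exponentially many nearest neighbors.

### 1.2 Related work

Wasserstein tests with linear, kernel and neural projections appear in [2, 3, 4]. These works learn the projection from the data. We follow the definition in [1], in which the projection does not depend on the samples. Separation bounds for the unprojected permutation test are given in [5]. Minimax testing with Wasserstein *separation*, by multiscale histogram tests, is treated in [6]. We know of no earlier result on the projection dimension needed for optimality.

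The exponent $\gamma_{\rm opt}$ is due to Ingster [7]; see [8] for two samples and for binning. We use the ideas that empirical $\ell_1$ statistics give optimal discrete tests [9] and that bins can be merged at random [10].

Our treatment of $k=2,3$ is guided by the Imry–Ma and Aizenman–Wehr arguments for random-field models [11, 12]. The planar bound uses the Leighton–Shor phenomenon [13] in the form given by Ding and Wirth [14]. Bounding fluctuations from below by undetectable perturbations follows Chatterjee [15]. The codes in Section 7 adapt the construction of Ashikhmin, Barg and Vlăduţ [16].

### 1.3 Roadmap and notations

Section 2 gives the setting and two reductions. Section 3 states the results, Sections 4–7 prove them, and Section 8 concludes.

The constants $c,C$ may change from line to line. They do not depend on $n$, the densities or the projection, and $n$ is assumed large. "With high probability" (w.h.p.) means with probability tending to one, uniformly in the densities and the projection. We write $\bar p=(p+q)/2$ and $S(g)=\int g\,\mathrm dS$.

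## 2 Preliminaries

### 2.1 Smooth densities on a manifold

Let $\mathcal U\subset\mathbb R^D$ be a known compact smooth $d$-dimensional manifold without boundary, with normalized volume $\mu$. Define the Hölder norm $\|\cdot\|_{C^s}$, $s>0$, through a fixed finite atlas, so that $\|1\|_{C^s}=1$. Fix $B>1$, and let $\mathcal P^s$ be the set of $\mu$-densities of norm at most $B$.

**Lemma 1 (Binning).** *For small $\epsilon$ there is a partition of $\mathcal U$ into $m\asymp\epsilon^{-d/s}$ bins $U_i$ with $\mu(U_i)\le C/m$ such that, for $p,q\in\mathcal P^s$,*
$$
\|p-q\|_1\ge\epsilon\quad\Longrightarrow\quad \sum_i|p(U_i)-q(U_i)|\ge\epsilon/2 .
$$

*Proof.* Use the Voronoi cells of a maximal $h/J$-separated set. On a ball of radius $2h$, the function $\phi=p-q$ is within $Ch^s$ of a polynomial of degree less than $s$ in a chart. By equivalence of norms on polynomials, its oscillation on a bin in that ball is at most $Ch^s$ plus $C/J$ times the average of $|\phi|$ on the ball.

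Let $\bar\phi$ be the bin average of $\phi$. Summing over a cover with bounded overlap gives $\|\phi-\bar\phi\|_1\le CJ^{-1}\|\phi\|_1+Ch^s$. Take $J$ large and $h=c\epsilon^{1/s}$. ∎

### 2.2 Projected Wasserstein tests

For a signed measure $S$ of total mass zero, let $\|S\|=\sup S(g)$ over 1-Lipschitz $g$. For samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_n\sim q$, put
$$
S=\sum_i\delta_{f(x_i)}-\sum_i\delta_{f(y_i)},\qquad\text{so that}\quad \|S\|=n\,\mathcal W(f_\#\hat p_n,f_\#\hat q_n).
$$
Points of the first sample have label $+$, and the others have label $-$. A maximizer $g$ is a *potential*. Along every edge $(x,y)$ of an optimal matching, $g(x)-g(y)=|x-y|$.

**Definition 1 (Projected test).** A projected test in dimension $k$ rejects when $\|S\|>t$, where:

- $f:\mathcal U\to\mathbb Z^k\cap[-2^b,2^b]^k$ is measurable, with $b=\lceil\log^2n\rceil$. It may be random, independently of the data.
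- $t$ is any measurable function of $f$ and the pooled, unlabeled, unordered sample.

The test has level $\eta$ if its rejection probability is at most $\eta$ whenever $p=q\in\mathcal P^s$.

By scale invariance, the condition on $f$ only says that its outputs are fixed-point numbers with about $\log^2n$ bits. The thresholds include constants, the pooled bootstrap of [1], and the *permutation threshold*. The latter is the conditional $(1-\eta)$-quantile of $\|S^\pi\|$, where $S^\pi$ is formed after permuting the labels uniformly.

**Definition 2 (Detection exponent).** For a sequence of dimensions $k=k_n$, let $\gamma(k)$ be the supremum of those $\gamma$ for which some level-$\eta$ projected tests have type-II risk tending to zero, uniformly over $p,q\in\mathcal P^s$ with $\|p-q\|_1\ge n^{-\gamma}$.

The exponent is nondecreasing in $k$. The lower bound of [7, 8] uses disjoint bumps and applies inside one chart, so $\gamma(k)\le\gamma_{\rm opt}$. The definition in [1] does not specify the alternatives. Our minimax reading is that $d_{\rm dist}$ is the least $k$ at which $\gamma(k)$ reaches its maximum.

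For constructions we use *channels*, meaning Markov kernels from the bins to $[-1,1]^k$ with $k\le n$.

**Lemma 2 (From channels to tests).** *Suppose that, for a possibly random channel and a set of alternatives, w.h.p. $\|S^\pi\|\le u$ and $\|S\|\ge u+1$. Here $u$ may depend on $p,q$ and the channel. Then a projected test with the permutation threshold has level $\eta$ and vanishing type-II risk on these alternatives.*

*Proof.* Rounding the outputs to multiples of $n^{-3}$ changes both norms by $o(1)$. Cut the bins into pieces on which every member of $\mathcal P^s$ oscillates by at most $n^{-3}$. Split each piece in proportion to the output probabilities. This defines a map $f$ for which $f_\#p$ is within $n^{-3}$ of the channel output in total variation.

The level follows from exchangeability. The power follows from $\Pr(t>v)\le\Pr(\|S^\pi\|>v)/\eta$ with $v=u+1/2$. ∎

The permuted sample is an i.i.d. sample from $\bar p$, conditioned on exactly $n$ points coming from $p$. A sample of fixed size is a Poisson sample conditioned on its size. These conditions have joint probability at least $n^{-2}$. Hence events of probability $O(n^{-3})$ in the i.i.d. or Poisson models may be ignored.

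Finally, for $\theta\in\mathbb R^m$ with $|\theta_i|\le CN$ and $N\ge1$, put $G=\sum_i\min\{\theta_i^2/\sqrt N,|\theta_i|\}$. Splitting the indices at $|\theta_i|=\sqrt N$ gives
$$
\|\theta\|_1\le G+(Gm\sqrt N)^{1/2},\qquad \|\theta\|_2^2\le CNG. \tag{1}
$$

## 3 Main results

Fix a level $\eta\in(0,1/2)$. All our upper bounds use the permutation threshold, so their level holds for every distribution $p=q$.

### 3.1 Projections of small dimension

**Theorem 1 (Three dimensions).** *If $s\ge3d/4$, then $\gamma(3)=\gamma_{\rm opt}$.*

**Theorem 2 (The line and the plane).** *For all $s$ and $d$, $\gamma(1)=\gamma(2)=\gamma_{\rm est}$. At separation $n^{-\gamma}$ with $\gamma>\gamma_{\rm est}$, every level-$\eta$ projected test with $k\le2$ has worst-case power at most $\eta+o(1)$.*

### 3.2 Projections of growing dimension

**Theorem 3 (Sublogarithmic dimension).**

1. *For every $\gamma<\min\{\gamma_{\rm opt},\gamma_{\rm mid}\}$, some fixed $k$ has $\gamma(k)\ge\gamma$.*
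2. *Let $s<d/4$ and $\eta\le10^{-3}$. For every $\gamma>\gamma_{\rm mid}$ there is $c>0$ with $\gamma(\lfloor c\log n\rfloor)\le\gamma$.*

**Theorem 4 (Logarithmic dimension).** *If $s<d/4$, there is $C=C(s,d)$ with $\gamma(\lceil C\log n\rceil)=\gamma_{\rm opt}$.*

**Corollary (Most distinguishable dimension).**

- *If $s\ge3d/4$, then $d_{\rm dist}=3$.*
- *If $d/4\le s<3d/4$, then $d_{\rm dist}\ge3$, and every sequence $k_n\to\infty$ attains $\gamma_{\rm opt}$.*
- *If $s<d/4$ and $\eta\le10^{-3}$, then $d_{\rm dist}=\Theta(\log n)$.*

**Remark (Neural networks).** Our projections take finitely many values. Outside a set of arbitrarily small volume, each agrees with a continuous piecewise linear map, and hence with a ReLU network. The lower bounds hold for all maps in Definition 1, however they are computed.

## 4 Proof of Theorem 1

### 4.1 The channel

Fix $0<\gamma<\gamma_{\rm opt}$ and apply Lemma 1 with $\epsilon=n^{-\gamma}$. Since $s\ge 3d/4$, there is $\zeta>0$ with
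$$
m\le n^{1/2-10\zeta},\qquad n\epsilon^2\ge n^{10\zeta}\sqrt m .
$$
Choose a dyadic $r$ with $2m\le(4r)^{-3}\le16m$. Divide $[0,1]^3$ into blocks of side $4r$. From each block remove one interior dyadic cube of side $r$, called a *hole*. Let $\Omega$ be the remainder, with its uniform probability measure.

Assign the bins to distinct holes uniformly at random, and let $v_i$ be the center of the hole of bin $i$. Put $\alpha=n^{-\zeta}$. The channel sends a point of $U_i$:

- to $v_i$, with probability $\alpha$;
- to a uniformly chosen $v_j$, with probability $\alpha$;
- to a uniform point of $\Omega$ otherwise.

Put $\omega_0=\sqrt\alpha\,r\ge n^{-1/6+\zeta}$. For $\omega_0\le\omega\le2$, let $\mathcal G_\omega$ be the class of 1-Lipschitz functions on the cube with $\|g\|_{L^2(\Omega)}\le\omega$. These functions are bounded by $4$. Comparing $g(v_i)$ with the values of $g$ on its block gives
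$$
\sum_i g(v_i)^2\le Cm(\omega^2+r^2). \tag{2}
$$
Hence $\int g^2\le C\omega^2$ under every output law.

We use two standard facts. First, for any $K$ points $z_i$ in the cube and independent signs $\varepsilon_i$, Dudley's entropy bound gives
$$
\mathbb E\sup_g\sum_i\varepsilon_ig(z_i)\le CK^{2/3}, \tag{3}
$$
where the supremum is over uniformly bounded 1-Lipschitz functions.

Second, consider the supremum $Z$ of sums over a uniformly bounded class, and let $v$ be the expected supremum of the sums of squares. Talagrand's inequality [17] gives $\Pr(|Z-\mathbb EZ|\ge y)\le C\exp(-cy^2/(v+y))$. For a subclass of $\mathcal G_\omega$, applying (3) to $g^2$ gives $v\le Cn\omega^2$. Thus $Z=\sup S(g)$ satisfies
$$
\Pr\big(|Z-\mathbb EZ|>C\omega\sqrt{nx}\big)\le Ce^{-x},\qquad 1\le x\le n\omega^2. \tag{4}
$$

### 4.2 The potential under the null hypothesis

In this subsection the assignment is fixed, and both samples are drawn from $\bar p$. Put $\Lambda=\log n$, and choose $L$ with $\omega_0/20\le2^{-L}\le\omega_0/10$.

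For $0\le l<L$, let $\mathcal V_l\subset L^2(\Omega)$ consist of the functions that are constant on dyadic cubes of side $2^{-l-1}$ and have mean zero on those of side $2^{-l}$. We identify a function on $\Omega$ with the signed measure having that density.

**Lemma 3 (Cost of a smooth perturbation).** *If $\psi\in\mathcal V_l$ has norm one and $\lambda=\Lambda^3\sqrt{8^ln}$, then*
$$
\mathbb E\|S+\lambda\psi\|\le\mathbb E\|S\|+C\Lambda^3n^{-1/6}\lambda .
$$

*Proof.* Let $a(x)$ be the maximum of $|\psi|$ on the dyadic cube of side $\min\{1,2^{1-l}\}$ containing $x$. Then $\|a\|_2\le C$ and $\|a\|_\infty\le C8^{l/2}$.

*A flow.* Work on the grid of side $\delta=\min\{r,2^{-l-1}\}$, and set $\psi=0$ in the holes. Inside each cube of side $2^{-l}$, equalize $\psi$ along one coordinate at a time. This gives a flow with divergence $\psi$ and flux density at most $C2^{-l}a$. Reroute the flux through each hole via its 26 neighboring cubes, and interpolate the fluxes linearly.

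We obtain a field $J$ with $\operatorname{div}J=\psi$, in which $J_j$ is continuous in $x_j$, and
$$
|J|\le C2^{-l}a,\qquad|\partial_jJ_j|\le C2^{-l}a/\delta .
$$
No flux crosses $\partial\Omega$ or the boundaries of the cubes defining $a$.

*Moving the points.* Let $\tau=\lambda/(2n(1-2\alpha))$. Then $\tau|\partial_jJ_j|\le C\Lambda^3n^{-1/2}\omega_0^{-3}=o(1)$. For each sample point $x\in\Omega$, choose $j\in\{1,2,3\}$ uniformly. Define displacements $w^\pm$ along the $j$-th axis by
$$
w^\pm=\mp3\tau J_j(x+w^\pm)\,e_j .
$$
Given $j$, the point $x+w^\pm$ has density $1\pm3\tau\partial_jJ_j$ on $\Omega$. Its overall density is therefore $1\pm\tau\psi$. Moreover,
$$
|w^\pm|\le C\tau2^{-l}a,\qquad |w^++w^-|\le C(\tau2^{-l}a)^2/\delta .
$$

Move the first sample by $w^+$ and the second by $w^-$, and call the result $S'$. Keep a uniformly chosen optimal matching of $S$. On each edge with an endpoint in $\Omega$, use
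$$
|v+w|\le|v|+\frac{v\cdot w}{|v|}+\frac{|w|^2}{2|v|}.
$$
By symmetry between the samples, the linear terms have total mean at most $n\,\mathbb E|w^++w^-|$. The reciprocal distance from a point of $\Omega$ to the other sample has mean at most $Cn^{1/3}$. Since $\delta\ge n^{-1/3}$,
$$
\mathbb E\|S'\|\le\mathbb E\|S\|+Cn^{4/3}\tau^24^{-l}\le \mathbb E\|S\|+C\Lambda^3n^{-1/6}\lambda .
$$

*A second coupling.* Now couple $S'$ and $S$ maximally, point by point. The difference $S'-S$ has mean $\lambda\psi$, and on average at most $C\lambda$ points differ. Symmetrization and (3) give $\mathbb E\|S'-S-\lambda\psi\|\le C\lambda^{2/3}\le Cn^{-1/6}\lambda$. ∎

**Lemma 4 (Localization).** *With probability $1-O(n^{-3})$, every potential of $S$ with mean zero on $\Omega$ belongs to $\mathcal G_{\omega_0}$.*

*Proof.* The claim is trivial with $\mathcal G_2$ in place of $\mathcal G_{\omega_0}$. We show that any $\omega\ge\omega_0$ can be halved at an additional failure probability $Ce^{-c\Lambda^2}$.

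If the claim holds for $\omega$, then $\mathbb E\sup_{\mathcal G_\omega}S(g)\ge\mathbb E\|S\|-1$. By (4), outside an event of the stated probability,
$$
\|S\|\ge\mathbb E\|S\|-C\Lambda\omega\sqrt n .
$$
For $\psi$ in a $1/2$-net of the unit sphere of $\mathcal V_l$, let
$$
M_\psi=\sup\{S(g):g\in\mathcal G_\omega,\ \langle g,\psi\rangle\ge\omega/\Lambda\}.
$$
Then $M_\psi+\lambda\omega/\Lambda\le\|S+\lambda\psi\|$. Lemma 3 gives
$$
\mathbb EM_\psi\le\mathbb E\|S\|-\tfrac12\Lambda^2\omega\sqrt{8^ln}.
$$
The net has at most $5^{8^{l+1}}$ elements. Apply (4) with $x=\Lambda^28^l$ and take a union bound. We get $M_\psi<\|S\|$ for all $l$ and $\psi$.

Every potential therefore has a component of norm at most $2\omega/\Lambda$ in each $\mathcal V_l$. Its squared norm is at most $4L\omega^2/\Lambda^2+3\cdot4^{-L}\le\omega^2/4$. ∎

### 4.3 Power

Define $F(S)=\max_{g\in\mathcal G_{\omega_0}}S(g)$. This functional is convex and even, and $F(S)\le\|S\|$. Put
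$$
N=n\alpha/m,\qquad\theta_i=n\alpha\big(p(U_i)-q(U_i)\big),\qquad\theta=\sum_i\theta_i\delta_{v_i}.
$$
Lemma 1 and (1) give $G\ge n^{1/2+\zeta}$. Write $\mathbb E_1$ and $\mathbb E_0$ for expectation under $(p,q)$ and $(\bar p,\bar p)$, given the assignment.

**Lemma 5 (Mean gain).** *W.h.p. over the assignment, $\mathbb E_1F(S)-\mathbb E_0F(S)\ge crG$.*

*Proof.* Write each output law as the common part of the two laws plus an excess. Let $S^\circ$ contain only the points drawn from the common part. Its law is symmetric.

Given $S^\circ$ and the two numbers of excess points, the excess has mean $\theta$, up to an error of expected total variation $C\|\theta\|_1^{1/2}$. Jensen's inequality gives
$$
\mathbb E_1F(S)\ge\mathbb EF(S^\circ+\theta)-C\|\theta\|_1^{1/2}.
$$
We can also obtain $S^\circ$ from a null sample by deleting each point at $v_i$ with a probability at most $|\theta_i|/N$. The null charge at $v_i$ has second moment at most $CN$. By Jensen's inequality, Cauchy–Schwarz, (2) and (1),
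$$
\mathbb EF(S^\circ)\ge\mathbb E_0F(S)-Cr\sqrt{mG}.
$$
Both errors are $o(rG)$, by (1) and the bounds $m\le\sqrt n$, $r\ge n^{-1/6}$ and $G\ge n^{1/2+\zeta}$.

It remains to study the convex function $\phi(t)=F(S^\circ+t\theta)$. Call a hole *good* for $g$ if $|g|\le r/8$ on its boundary. Each bad hole contributes at least $cr^5$ to $\|g\|_{L^2(\Omega)}^2$. So a function $g\in\mathcal G_{\omega_0}$ has at most $C\alpha m$ bad holes. Inside a good hole we can redefine $g$, keeping it 1-Lipschitz, so that its central value is either of $\pm3r/8$.

Let $z_i$ be the charge of $S^\circ$ at $v_i$. If $\theta_i\ne0$, the charge there vanishes at time $t_i=-z_i/\theta_i$. For each $t$, choose a maximizer as a function of the measure $S^\circ+t\theta$ alone. Call $i$ good if its hole is good for the maximizer at time $t_i$.

Changing a maximizer in uncharged good holes gives other maximizers. So the slope of $\phi$ jumps at $t$ by at least $\frac{3r}4\sum|\theta_i|$, where the sum is over good $i$ with $t_i=t$. Therefore
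$$
\phi(1)+\phi(-1)-2\phi(0)\ge\frac{3r}8\sum_i|\theta_i|\,\mathbf 1\{|z_i|\le|\theta_i|/2,\ i\text{ good}\}.
$$

The variable $z_i$ is a difference of two i.i.d. variables of variance at most $CN$. Chebyshev's inequality and subdivision into intervals of length $|\theta_i|/2$ give
$$
\Pr(|z_i|\le|\theta_i|/2)\ge c\min\{1,|\theta_i|/\sqrt N\}.
$$
Condition on all charges, on the points in $\Omega$, and on the positions of the charges that are nonzero at time $t_i$. Then $v_i$ is uniform among at least $m$ remaining holes. So $i$ is bad with conditional probability at most $C\alpha$.

By Markov's inequality, w.h.p. over the assignment, the bad indices remove at most half of the expected sum. Finally, $\mathbb E\phi(1)=\mathbb E\phi(-1)$ by symmetry. ∎

By (4) and Lemma 4, w.h.p.
$$
\|S^\pi\|\le\mathbb E_0F(S)+C\Lambda\omega_0\sqrt n,\qquad\|S\|\ge\mathbb E_1F(S)-C\Lambda\omega_0\sqrt n .
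$$
Since $\Lambda\omega_0\sqrt n=o(rG)$, Lemmas 5 and 2 prove Theorem 1. ∎

## 5 Proof of Theorem 2

For attainability, let $\gamma<\gamma_{\rm est}$. Draw independent uniform variables $\xi_i\in[0,1]$. Send a point of $U_i$ to $1$ with probability $\xi_i$, and to $0$ otherwise. The difference of output means is $\sum_i\xi_i(p(U_i)-q(U_i))$.

This variable is log-concave with variance at least $c\epsilon^2/m$, so its density is at most $C\sqrt m/\epsilon$. W.h.p. its modulus exceeds $n^{-1/2}\log^2n$. Hoeffding's inequality and Lemma 2 give $\gamma(1)\ge\gamma_{\rm est}$.

The rest of this section proves the lower bound for $k=2$.

### 5.1 A random alternative

Let $\epsilon=n^{-\gamma}$ with $0<\gamma<1/2$. Put $h=(\epsilon\log^2n)^{1/s}$ and $m=\lceil h^{-d}\rceil$. Take a smooth partition of unity $\{\chi_j\}$ at scale $h$, with bounded overlap, $\int\chi_j\asymp h^d$ and $\|\chi_j\|_{C^s}\le Ch^{-s}$.

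A *random bump* equals $\chi_j/\int\chi_j$ with probability $\int\chi_j$. Its mean is the constant $1$. For independent random bumps $\varphi_1,\dots,\varphi_{2m}$, put
$$
p=1-\epsilon+\frac\epsilon m\sum_{a\le m}\varphi_a,\qquad q=1-\epsilon+\frac\epsilon m\sum_{a>m}\varphi_a .
$$
W.h.p. no bump occurs more than $\log n$ times, and then $p,q\in\mathcal P^s$.

At any fixed point, with probability at least $c$, a bump of $p$ has height at least $cm$ and all bumps of $q$ vanish. Thus $\mathbb E\|p-q\|_1\ge c\epsilon$, and bounded differences give $\|p-q\|_1\ge c\epsilon$ w.h.p. The constant does not affect exponents.

Sampling from $(p,q)$ gives the *alternative mixture*, and sampling from $(\bar p,\bar p)$ gives the *null mixture*. A level-$\eta$ test rejects the null mixture with probability at most $\eta+o(1)$.

In both mixtures, each point is *tagged* with probability $\epsilon$ by the index $a$ of its bump. Points with the same tag form a *group*, and each untagged point is a group by itself. Given the tags, the groups are independent and every point has law $\mu$.

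Given the numbers of tags with $a\le m$ and with $a>m$, the permuted alternative mixture equals the null mixture. In both models these two numbers are within $O(\epsilon)$, in total variation, of independent Poisson variables with mean $\epsilon n$. Hence, under the alternative mixture,
$$
\Pr(\|S^\pi\|>t)\le\eta+o(1). \tag{5}
$$

### 5.2 Anti-concentration of planar matching

For a signed measure $\lambda$ on a square of side $\rho$, let $[\lambda]$ be the supremum of $\lambda(u)$ over functions with $|u|\le1$ and Lipschitz constant at most $1/\rho$. Suppose $\lambda$ is random, has total variation at most $4n$, and satisfies $\mathbb E|\lambda(e^{\mathrm i\xi\cdot})|^2\le V$ for all $\xi$, where $V\ge1/n$. Then
$$
\mathbb E[\lambda]^2\le CV\log n. \tag{6}
$$
This is the Fourier argument of Bobkov and Ledoux [18]. Rescale to $\rho=1$ and extend $u$ periodically by reflection. Gaussian smoothing at scale $n^{-2}$ changes $\lambda(u)$ by $O(1/n)$. Then apply Cauchy–Schwarz with $\sum_\xi(1+|\xi|^2)|\hat u(\xi)|^2\le C$.

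We also use a theorem of Ding and Wirth [14]. For independent standard Gaussians $\xi_v$ on $\{-K,\dots,K\}^2$, with $\partial A$ the edge boundary,
$$
\mathbb E\max_{A\neq\emptyset}\ \frac{\sum_{v\in A}\xi_v}{|\partial A|}\ge c(\log K)^{3/4}.
$$
Each ratio has variance at most one, so by Gaussian concentration the bound also holds w.h.p.

The normalized sum of a $K^2\times K^2$ block of independent signs can be coupled to a Gaussian with mean error $O(K^{-2})$. Replacing sites by such blocks changes the maximum by $O_P(1)$. Thus, for independent signs on a large $\ell\times\ell$ grid, we can select a set $A$, nonempty with probability at least $1/2$, such that
$$
\sum_{v\in A}\varepsilon_v\ge c(\log\ell)^{3/4}|\partial A|. \tag{7}
$$

**Lemma 6 (Anti-concentration).** *Fix $\kappa>0$, and let $\rho\ge1$ and $w\ge n^\kappa$. Consider $2n$ points in $[-2^{b+1},2^{b+1}]^2$ such that:*

- *at least $n/100$ have $|x|_\infty\le\rho/4$;*
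- *at least $w$ have $|x|_\infty\ge\rho$;*
- *at most $w\log n$ have $|x|_\infty>\rho/4$.*

*For uniformly random balanced labels, uniformly in the configuration,*
$$
\sup_t\Pr\big(\big|\|S\|-t\big|\le\rho\sqrt w\,n^{-\kappa}\big)\to0 .
$$

*Proof.* Let $L\asymp n^{\kappa/20}$ be a power of two. Cut $[-\rho,\rho]^2$ into square cells of side $\rho/L$. Cut each annulus $2^j\rho\le|x|_\infty<2^{j+1}\rho$ into cells of side $2^j\rho/L$. At most $L^3$ cells are needed. Put $\delta(x)=\max\{|x|_\infty,\rho\}/L$.

Let $n_Q$ be the number of points in cell $Q$, and put $c_Q=[S|_Q]$. By (6), $\mathbb Ec_Q^2\le Cn_Q\log n$. Call $Q$ *heavy* if $n_Q\ge w/L^8$, and *light* otherwise. Then $\sum_{\rm light}\sqrt{n_Q}\le\sqrt w/L$.

Fix a heavy cell $Q_0$ in the central square, and choose a potential $g$ vanishing at its center. Call $g$ *flat* if $|g|\le10\delta$ on every heavy cell.

*Step 1: a cost near $t$ forces flatness.* Fix a heavy cell $Q\ne Q_0$, and reveal the labels outside $Q\cup Q_0$. The number $J$ of positive labels in $Q$ is hypergeometric. Outside an event of probability $e^{-cw/L^8}$, its largest point probability is at most $CL^4/\sqrt w$.

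Order each of the two cells at random, and give the positive labels to initial segments. This produces a chain of configurations $S_J$. If the potential of $S_J$ exceeds $10\delta$ somewhere on $Q$, then
$$
\|S_{J'}\|\ge\|S_J\|+2(J'-J)\rho/L\qquad\text{for all }J'>J .
$$
At most $1+L\sqrt wn^{-\kappa}$ such values of $J$ have cost in the given window. Values below $-10\delta$ are treated in the same way. Summing over $Q$, the probability that the cost is in the window and $g$ is not flat is
$$
O\big(L^7/\sqrt w+L^8n^{-\kappa}\big)=o(1).
$$
It remains to show that flatness has probability $o(1)$.

*Step 2: flatness bounds the charge of every set.* Let $A\subset[-3\rho/4,3\rho/4]^2$ be a union of cells. Let $\psi$ be the signed distance to $\partial A$, positive inside $A$, and define
$$
u(x)=\int_0^1\mathbf 1\{\psi(x)+y\,\delta(x)>2g(x)\}\,\mathrm dy .
$$
The function $\psi+y\delta$ is 2-Lipschitz. So on each matching edge, $u$ is at least as large at the negative end as at the positive end. Hence $S(u)\le0$.

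The function $u$ is the truncation of $1+(\psi-2g)/\delta$ to $[0,1]$. Its Lipschitz constant on a cell is at most $4$ divided by the side. Call a cell *near* $\partial A$ if its distance from $\partial A$ is at most $21\rho/L$. If $g$ is flat, then $u=\mathbf 1_A$ on every heavy cell that is not near $\partial A$. Applying this also to $-S$, we obtain
$$
|S(A)|\le4\sum_{Q\text{ near }\partial A}c_Q+4\sum_{Q\text{ light}}c_Q. \tag{8}
$$

*Step 3: some set violates (8).* Let $R=\{\rho/2\le|x|_\infty\le3\rho/4\}$ and $\Sigma=\sum_{Q\subset R}\sqrt{n_Q}$.

Suppose first that $\Sigma\le L^{3/4}\sqrt w$. By averaging, some centered square $A$ with boundary in $R$ has $\sum_{\rm near}\sqrt{n_Q}\le C\Sigma/L$. The right side of (8) is then $o_P(\sqrt w)$. Both $A$ and its complement contain at least $cw$ points. By hypergeometric anti-concentration, (8) fails w.h.p.

Suppose now that $\Sigma>L^{3/4}\sqrt w$. Put $\ell=\lfloor L^{1/20}\rfloor$, and call the $O(L\ell)$ cells within $2\ell$ cells of $\partial R$ the *layer*. W.h.p.,
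$$
\sum_{Q\subset R}|S(Q)|\ge\Sigma(\log n)^{-0.1},\qquad\sum_{Q\subset R}c_Q\le\Sigma(\log n)^{0.6},
$$
$$
\sum_{\text{layer or light}}c_Q\le L^{0.55}\sqrt w,\qquad\sum_{R\text{ or layer}}c_Q^2\le L^{0.1}w .
$$
The last three bounds follow from (6), Cauchy–Schwarz and Markov's inequality. For the first, each heavy $Q\subset R$ has $|S(Q)|\le4\sqrt{n_Q}(\log n)^{-0.1}$ with probability $o(1)$. So these cells and the light cells carry only $o_P(\Sigma)$ of the sum defining $\Sigma$.

We bound the probability that these four inequalities hold and that (8) holds for all $A$. At the cost of a factor $O(\sqrt n)$, we may take the labels to be independent. Given all $|S(Q)|$ and $c_Q$, the signs of the $S(Q)$ are then independent, with ties broken by coins.

Tile the plane by $\ell\times\ell$ boxes of cells, using each of the $\ell^2$ shifts in turn. In each tile $T\subset R$, select $A_T$ by (7). Put
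$$
\Gamma=\sum_T\Big(S(A_T)-4\sum_{Q\text{ near }\partial A_T}c_Q\Big),\qquad a=\ell^{-2}\,\mathbb E\sum_{v\in A_T}\varepsilon_v\ge\frac1{2\ell^2}.
$$
Averaged over the shifts, the conditional mean of $\Gamma$ is at least
$$
a\sum_{Q\subset R}|S(Q)|-Ca(\log n)^{-3/4}\sum_{Q\subset R}c_Q-C\sum_{\rm layer}c_Q\ \ge\ L^{0.64}\sqrt w .
$$
Fix a shift attaining this bound. The terms of $\Gamma$ are independent, and their squared ranges sum to at most $CL^{0.2}w$. Hoeffding's inequality gives $\Gamma\ge L^{0.6}\sqrt w$, except with probability $e^{-cL}$. Then $A=\bigcup_T A_T$ violates (8). ∎

### 5.3 Completing the proof

Let $\gamma_{\rm est}<\gamma<1/2$, and choose $\kappa>0$ with $\epsilon+\epsilon^2n/m\le n^{-3\kappa}$. Fix $f$, and put $\nu=f_\#\mu$.

Couple $S$ and $S^\pi$ as follows. Give the tagged points their labels from a uniform permutation. Restore balance by flipping the least possible number of untagged points, chosen uniformly. This gives the correct law, because the untagged points are i.i.d.

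Let $\Delta=S-S^\pi$. Its coefficients sum to zero, and the groups are independent. Summing squared group sizes gives, for every set $E$,
$$
\mathbb E|\Delta(e^{\mathrm i\xi\cdot}\mathbf 1_E)|^2\le C(\epsilon n+\epsilon^2n^2/m)\,\nu(E)\le Cn^{1-3\kappa}\nu(E). \tag{9}
$$

Translate so that a smallest closed axis-parallel square of $\nu$-mass at least $1/100$ is centered at the origin. Let $r_0$ be its half-side. Put
$$
\rho_j=2^j\max\{4r_0,1\},\qquad \pi_j=\nu(|x|_\infty\ge\rho_j),\qquad j\ge0.
$$
If $r_0>0$, covering by 25 smaller squares shows that $\pi_0\ge3/4$. If $r_0=0$, the origin is the only support point with $|x|_\infty<\rho_0$.

Call $j$ *populated* if $n\pi_j\ge n^\kappa$. On average at most $C\epsilon n$ labels change. So w.h.p. none changes at or beyond the first unpopulated radius. If no $j$ is populated, then $\Delta=0$ w.h.p., and (5) finishes the proof.

Otherwise, let $j_*$ maximize $\rho_j\sqrt{\pi_j}$ over populated $j$. Put $\rho=\rho_{j_*}$ and $w=n\pi_{j_*}$. Normalize Lipschitz functions to vanish at the origin. Apply (6) and (9) to the $O(b)$ populated annuli, and also to the central square if $r_0>0$. We obtain
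$$
\|\Delta\|=O_P\big(b\sqrt{\log n}\;\rho\sqrt w\,n^{-3\kappa/2}\big)=o_P(\rho\sqrt w\,n^{-\kappa}).
$$

Maximality of $j_*$ gives $\nu(|x|_\infty>\rho/4)\le C\pi_{j_*}$. Hence the pooled sample satisfies the hypotheses of Lemma 6 w.h.p. The first two follow from binomial concentration for the untagged points, and the third from Markov's inequality.

The threshold is a function of $f$ and the pooled sample. Lemma 6 and (5) therefore give $\Pr(\|S\|>t)\le\eta+o(1)$. ∎

## 6 Proof of Theorem 3

### 6.1 Attainability in a fixed dimension

Let $0<\gamma<\min\{\gamma_{\rm opt},\gamma_{\rm mid}\}$, and take the bins of Lemma 1. Choose $\zeta\in(0,1/2)$ such that both $n\epsilon^2/\sqrt m$ and $n^{3/2}\epsilon^2/m$ are at least $n^\zeta$.

*Merging bins.* If $m\le n^{1-\zeta}$, use the bins as $m'=m$ buckets. Otherwise take an even $m'\asymp n^{1-\zeta}$, and divide the bins into $m'/2$ nearly equal classes. Split each class into two buckets by fair coins.

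Let $\epsilon'\ge\epsilon/2$ be the binned $\ell_1$ distance. The distance on buckets is at least a sum, over the classes, of moduli of Rademacher sums. By Khintchine's inequality, this sum has mean at least $c\epsilon'\sqrt{m'/m}$. Its variance is at most $C\epsilon'/m$. Since $\epsilon m'\to\infty$, the distance on buckets is at least $c\epsilon\sqrt{m'/m}$ w.h.p.

Send each observation to its own bucket with probability $1/2$, and to a uniform bucket otherwise. Put $N=n/m'$. The expected counts lie in $[N/2,CN]$. Write them as $N_i\pm\theta_i/2$. By (1), $G\ge cn^{1/2+\zeta/4}$.

*The embedding.* Place the buckets on the unit sphere of $\mathbb R^k$, at mutual distances at least $r=cn^{-1/(k-1)}$. Any triangle among them has circumradius at most one. By Heron's formula, its sides satisfy $a_1+a_2-a_3\ge r^6/96$.

Subtracting $\beta=r^6/100$ from all nonzero distances therefore leaves a metric $d'$. Choose the fixed dimension $k$ so that $\beta\ge n^{-\zeta/8}$. For the vector $z$ of charges,
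$$
\|S\|=\frac\beta2\|z\|_1+V(z),\qquad V(z)=\max\{g\cdot z:\ |g_i-g_j|\le d'_{ij},\ |g_i|\le1\}.
$$

*Discrete convexity.* The function $V$ is a minimum-cost flow value, with an extra vertex that absorbs any imbalance. Such functions have the following exchange property on the integer lattice [19]. If $x_i>y_i$, then
$$
V(x)+V(y)\ge V(x-e_i+e)+V(y+e_i-e),
$$
where either $e=0$, or $e=e_j$ for some $j$ with $x_j<y_j$.

Let $H_{ij}(z)=V(z+e_i+e_j)-V(z+e_i)-V(z+e_j)+V(z)$. Take $x=z+e_i+e_j$, and $y=z$ or $y=z+e_l$. This gives
$$
H_{ij}\ge0,\qquad H_{ij}\ge\min\{H_{il},H_{jl}\}.
$$
For each $u>0$, the matrix $\mathbf 1\{H_{ij}\ge u\}$ thus consists of disjoint blocks of ones. Integrating over $u$ shows that $H$ is positive semidefinite. This structure is due to Hirai and Murota [20].

*The mean gain.* Let $z_i=X_i-Y_i$, where the counts are independent Poisson variables with means $N_i\pm t\theta_i/2$. Put $\lambda_i=\mathbb EY_i$ and $w_i=\theta_i(1+Y_i/\lambda_i)$. Differentiate twice and use the identity $\mathbb E\,Y_i\Phi(Y_i)=\lambda_i\mathbb E\,\Phi(Y_i+1)$. This gives
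$$
4\frac{\mathrm d^2}{\mathrm dt^2}\mathbb EV(z)=\mathbb E[w^{\mathsf T}H(z)w]-\sum_i\frac{\theta_i^2}{\lambda_i}\,\mathbb EH_{ii}(z-e_i).
$$
Along the $i$-th coordinate, $H_{ii}$ sums to at most $2$. The point probabilities of $z_i$ are at most $C/\sqrt N$. By (1), the right side is at least $-CG/\sqrt N$, and $G/\sqrt N=o(\beta G)$.

Similarly,
$$
\frac{\mathrm d^2}{\mathrm dt^2}\mathbb E|z_i|\ge\theta_i^2\Pr(z_i=0). \tag{10}
$$
The last probability is at least $c/\sqrt N$ while $|t\theta_i|\le\sqrt N$. All first derivatives vanish at $t=0$ by symmetry. So the mean of $\frac\beta2\|z\|_1+V(z)$ increases by at least $c\beta G\ge cn^{1/2+\zeta/8}$ between $t=0$ and $t=1$.

One observation changes this functional by at most $2$. Its fluctuations are therefore $O(\sqrt n\log n)$ with probability $1-O(n^{-3})$. Lemma 2 proves part 1. ∎

### 6.2 The lower bound

**Lemma 7 (Planting a group).** *Let $J\in\{2,3\}$. Consider an exchangeable law on $\mathcal U^J$ with one-point marginals $\mu$ and $l$-point densities $\varrho_l$. Start with at least $n'$ i.i.d. $\mu$-points in each sample. Replace $J$ uniformly chosen points, with prescribed labels, by a draw from this law. The change in total variation is at most*
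$$
C\Big(\sum_{l=2}^J\|\varrho_l\|_2^2/(n')^{l}\Big)^{1/2}.
$$

*Proof.* The likelihood ratio is an average over placements. Two placements overlap in $l$ points with probability at most $C(n')^{-l}$. Their covariance is zero for $l\le1$, and $\|\varrho_l\|_2^2-1$ otherwise. This bounds the $\chi^2$ divergence. ∎

Use the mixtures of Section 5.1 with $\gamma_{\rm mid}<\gamma<\gamma_{\rm opt}$. Then $n\le m=o(n^2)$, and for some $\zeta\in(0,1/2)$,
$$
M:=\lceil\epsilon^2n^2/(4m)\rceil\le n^{1/2-\zeta}.
$$

*Step 1: fixed numbers of pairs.* A group has $\|\varrho_l\|_2^2\le(Cm)^{l-1}$. Groups of size four or more occur with probability $O(M^2/m)=o(1)$. On average there are $O(\epsilon^3n^3/m^2)$ triples. By Lemma 7, replacing them by independent points costs $O(\epsilon M/\sqrt n)=o(1)$.

Adding or removing a pair costs $O(\sqrt m/n)$. Apart from the contribution of triples, the pair counts fluctuate by $O(\sqrt M)$, and $\sqrt{Mm}/n\to0$. So, up to $o(1)$ in total variation, the two mixtures consist of i.i.d. points and the following numbers of pairs:

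| | $(+,+)$ | $(-,-)$ | $(+,-)$ |
|---|---|---|---|
| Alternative | $2M$ | $2M$ | $0$ |
| Null | $M$ | $M$ | $2M$ |

*Step 2: undetectable twins.* Fix $f$, and measure all distances after applying $f$. Put $n'=\lceil n^{1-\zeta/4}\rceil$. Designate $n-n'$ of the i.i.d. points of each sample as the *core*. Let $\Delta(x)$ be the distance from $x$ to the core.

We partition $\mathcal U$ so that the part containing $x$ has diameter at most $\Delta(x)/36$. To do so, classify points by their nearest core point and their dyadic distance from it, treating distance zero separately. Cut each class into at most $300^k$ parts. If $k\le c\log n$ with $c$ small, there are $K\le Cnb\,300^k\le n^{1+\zeta/2}$ parts.

A *twin* of $x\sim\mu$ is a draw from $\mu$ conditioned on the part containing $x$. This pair has $\|\varrho_2\|_2^2\le K$. Apply Lemma 7 conditionally on the core. Planting $4M$ twin pairs among the other i.i.d. points costs $O(M\sqrt K/n')=o(1)$.

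*Step 3: five labelings of one pooled sample.* A *batch* is the signed measure of $M$ positive and $M$ negative i.i.d. points. We use the following pieces.

- $S_0$ contains $n-8M$ i.i.d. points of each sign, together with $M$ positive pairs and $M$ negative pairs.
- $A$ and $A'$ are the batches formed by the first and second members of the other $2M$ pairs of the alternative.
- $\Theta_1,\Theta_2$ are independent batches, and $\tilde\Theta_1,\tilde\Theta_2$ are their twins.

The labeling
$$
S_{\rm alt}=S_0+A+A'+(\Theta_1-\tilde\Theta_1)+(\Theta_2-\tilde\Theta_2)
$$
is within $o(1)$ of the alternative mixture. Each of the four labelings
$$
S_{\pm\pm}=S_0\pm(A-A')+(\Theta_1+\tilde\Theta_1)\pm(\Theta_2+\tilde\Theta_2)
$$
is within $o(1)$ of the null mixture. All five have the same threshold.

Put $S_1=S_0+2\Theta_1$ and $D_i=\sum_{x\in\Theta_i}\Delta(x)$. By convexity,
$$
\|S_{\rm alt}\|\le\max\{\|S_0+2A\|,\|S_0+2A'\|\}+\frac{D_1+D_2}{36},
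$$
$$
\max\|S_{\pm\pm}\|\ge\max_\pm\|S_1\pm2\Theta_2\|-\frac{D_1+D_2}{36}.
$$
Let $g$ be a potential of $S_1+\Theta_2$, and put $\Gamma=\Theta_2(g)$. The convex function $\phi(u)=\|S_1+u\Theta_2\|$ satisfies $\phi(2)\ge\phi(1)+\Gamma$ and $\phi(0)\le\frac23\phi(1)+\frac13\phi(-2)$. So $\max\phi(\pm2)\ge\phi(0)+\frac23\Gamma$.

It follows that $\|S_{\rm alt}\|\le\max\|S_{\pm\pm}\|$ on the intersection of the events
$$
E_1=\big\{\max\{\|S_0+2A\|,\|S_0+2A'\|\}\le\|S_1\|\big\},\qquad E_2=\{D_1+D_2\le12\Gamma\}.
$$

*Step 4: the probability of $E_2$.* Let the *pool* consist of $\Theta_2$ and the i.i.d. points of $S_0$. Let $\mathcal F$ record all points of $S_1+\Theta_2$, but not which pool points belong to the core or to $\Theta_2$. Choose $g$ and an optimal matching to be $\mathcal F$-measurable.

Only $O(M)$ matching edges leave the pool. Thus, with error $O(M^2/n)$ in total variation, we may generate $\Theta_2$ from $2M$ independent uniform edges within the pool. We take the positive ends of the first $M$ edges and the negative ends of the others.

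Let $\mathcal E$ be the total length of these edges. Exchanging the two halves replaces $\Gamma$ by $\mathcal E-\Gamma$. Hence
$$
\Pr(\Gamma\ge\mathcal E/2\mid\mathcal F,\mathcal E)\ge1/2 .
$$

Let $D_1^*\le D_1$ be the sum of the distances from the points of $\Theta_1$ to the pool. It is $\mathcal F$-measurable. We claim that w.h.p. $D_1\le2D_1^*$ and $D_2\le2\mathcal E$.

Indeed, consider the open balls of radius $\Delta(x)$ about the points $x$ of $\Theta_1$ and $\Theta_2$. They contain no core point. So w.h.p. they all have mass at most $2\log n/n$, and none contains another point of these two batches. Given the core and these batches, each ball contains a point of $S_0$ with probability $O(n'\log n/n)=o(1)$. Markov's inequality, with weights $\Delta(x)$, proves the claim.

By symmetry, $\Pr(D_2\ge D_1)\ge1/2$. Therefore $\Pr(\mathcal E\ge D_1^*/2)\ge1/2-o(1)$. With probability at least $1/4-o(1)$ we then have $D_1+D_2\le6\mathcal E\le12\Gamma$. Thus $\Pr(E_2)\ge1/4-o(1)$.

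*Step 5: conclusion.* Put $U=\Pr(\|S_0+2A\|\le\|S_1\|\mid S_0,\Theta_1)$. Since $A$ and $\Theta_1$ have the same law, $\Pr(U\le u)\le u$.

The batches $A,A'$ are i.i.d. given their bumps, and independent of the other pieces. So $E_1$ has conditional probability at least $U^2$ given those pieces. Hence
$$
\Pr(E_1\cap E_2)\ge\mathbb E[U^2\mathbf 1_{E_2}]\ge\int_0^{1/4}u^2\,\mathrm du-o(1)=\frac1{192}-o(1).
$$
On this event the test accepts $S_{\rm alt}$, unless it rejects one of the four null labelings. Its worst-case type-II risk is at least $1/192-4\eta-o(1)$. This stays positive for $\eta\le10^{-3}$. ∎

## 7 Proof of Theorem 4

### 7.1 A point set with many nearest neighbors

**Lemma 8.** *For every small $\zeta>0$ there are $k\le C_\zeta\log n$ and a set $H\subset\{0,1\}^k$ with $n^{2-12\zeta}\le|H|\le n^2$ and the following property. The graph joining points of $H$ at the minimum distance is regular of degree $\varrho|H|$, where $\varrho\ge n^{-1+\zeta}$. Its nontrivial normalized eigenvalues have modulus at most $1/4$.*

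*Proof.* Let $u$ and $\ell$ be distinct primes with $\ell\equiv11\pmod{12}$. The modular curve $X_0(\ell)$ over $\mathbb F_{u^2}$ has genus $\mathsf g=(\ell+1)/12$ and at least $K=(u-1)\mathsf g$ rational points [21]. By Weil's bound, its class number is at most $(u+1)^{2\mathsf g}$.

Put $A=\lceil2/\zeta\rceil$ and $a=A\mathsf g$, and fix $u$ large in terms of $\zeta$. Fix $K$ rational points. As in [16], some divisor class contains at least $\binom Ka(u+1)^{-2\mathsf g}$ sums of $a$ distinct such points. Choose a representative whose support avoids the $K$ points, and evaluate its Riemann–Roch space at them.

The resulting code has dimension at most $a$ and minimum weight $K-a$. Each of the sums gives a different word of minimum weight.

While some hyperplane contains more than a quarter of the minimum-weight words, restrict the code to that hyperplane. Let $H$ be the final code, and let $\mathcal S$ be its set of minimum-weight words. Then
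$$
|\mathcal S|\ge4^{-a}(K/a)^a(u+1)^{-2a/A}\ge u^{a(1-2\zeta)}.
$$
The set $\mathcal S$ is invariant under nonzero scalars. So each nontrivial normalized eigenvalue of its Cayley graph equals $\pi-(1-\pi)/(u^2-1)$, where $\pi\le1/4$ is the fraction of $\mathcal S$ in a hyperplane.

Let $v=\dim H$. A minimum-weight word is determined up to a scalar by $v-1$ of its zeros. Hence
$$
|\mathcal S|\le u^2\binom K{v-1}\le u^{v+2}e^a,
$$
which gives $v\ge a(1-3\zeta)$. Thus $u^{2a(1-3\zeta)}\le|H|\le u^{2a}$ and $\varrho\ge u^{-a(1+2\zeta)}$.

By the prime number theorem in arithmetic progressions, choose $\ell$ with $u^a=n^{1-3\zeta+o(1)}$. Finally, replace each field symbol by a standard basis vector. This embeds $H$ in dimension $u^2K=O_\zeta(\log n)$, with squared distance equal to twice the Hamming distance. ∎

### 7.2 Testing properties

Take $\gamma<\gamma_{\rm opt}$ close to $\gamma_{\rm opt}$. The bins of Lemma 1 then satisfy
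$$
n^{1+c}\le m\le n^{2d/(4s+d)},\qquad n\epsilon^2\ge n^c\sqrt m .
$$
Fix $\zeta$ with $12\zeta<4s/(4s+d)$. Send the bins to independent uniform points $h_i\in H$.

Let $d_0$ be the minimum distance in $H$. Let $X_i,Y_i$ be the bin counts, and put
$$
z_i=|X_i-Y_i|,\qquad R=\sum_i\min\{X_i,Y_i\}.
$$
The bins of positive charge and the bins of negative charge each have total weight $Z=n-R$. W.h.p. $Z\ge n/2$ and $\max_i z_i\le\log n$, for both the observed and the permuted sample.

**Lemma 9.** *Given such counts, w.h.p. $Z-n^{12\zeta}\log n\le\|S\|/d_0\le Z$.*

*Proof.* Coincidences among the $h_i$ cancel at most $n^2/|H|$ units of charge on average. Markov's inequality gives the lower bound.

For the upper bound we find a transport plan along edges of length $d_0$. Let $\mathsf K(x,y)=\varrho^{-1}\mathbf 1\{|x-y|=d_0\}$. Let $i$ range over positive bins and $j$ over negative bins. By Chernoff's bound, w.h.p.
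$$
\sum_iz_i\mathsf K(h_i,y)=(1+o(1))Z\qquad\text{for all }y\in H,
$$
and the same holds for the negative bins.

We use the matrix Chernoff bound [22]. Consider a sum of independent positive semidefinite matrices of order $K$, each of norm at most $M$, whose mean has norm at most $\lambda$. For $0<x\le1$, its norm exceeds $(1+x)\lambda$ with probability at most $K\exp(-x^2\lambda/(3M))$.

Apply this first to the outer products of the vectors $\sqrt{z_i}(\mathsf K(h_i,\cdot)-1)\in L^2(H)$. Here $M\le\log n/\varrho$ and $\lambda=Z/16$.

Then condition on the $h_i$, and apply it to the columns of
$$
\mathsf M_{ij}=\sqrt{z_iz_j}\,\big(\mathsf K(h_i,h_j)-1\big).
$$
Now $M\le3Z\log n/\varrho$, and the first application allows $\lambda=(1+o(1))Z^2/16$. Thus w.h.p. $\|\mathsf M\|_{\rm op}\le0.3Z$.

Suppose Hall's condition fails. Then a set of weight $x$ on one side has all its neighbors in a set of weight $y<x$ on the other. Passing to complements if necessary, we may assume $y\le Z/2$. Summing $z_iz_j\mathsf K(h_i,h_j)$ over these sets gives
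$$
(1-o(1))Zx\le xy+0.3Z\sqrt{xy}\le0.8Zx,
$$
which is impossible. ∎

In the Poisson model, $R$ is a sum of independent terms whose $l$-th moments are at most $C\,l!\,(n/m)^2$. By Bernstein's inequality, it is within $C(n/\sqrt m)\log n$ of its mean with probability $1-O(n^{-3})$.

Each bin has zero charge with probability $1-o(1)$. By (10), the mean of $R$ under $(\bar p,\bar p)$ therefore exceeds its mean under $(p,q)$ by at least
$$
cn^2\sum_i\big(p(U_i)-q(U_i)\big)^2\ge\frac{cn^2\epsilon^2}m\ge c\,n^c\frac n{\sqrt m}.
$$
This dominates both the fluctuations of $R$ and the error in Lemma 9. Lemma 2 completes the proof. The dimension depends only on $\zeta$, and not on $\gamma$. ∎

## 8 Conclusion and Additional Discussions

Measured by the minimax exponent, the most distinguishable dimension is three for $s\ge3d/4$ and of order $\log n$ for $s<d/4$. The intrinsic dimension selects the regime only through the ratio $s/d$. Projections to the line or the plane are never optimal.

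**What remains open.** For $d/4\le s<3d/4$ we proved that $\gamma(k)\to\gamma_{\rm opt}$ as $k\to\infty$. We did not determine whether a fixed $k$ attains the limit. Our results concern exponents and leave subpolynomial factors undetermined. The restriction $\eta\le10^{-3}$ enters only in the last step of Section 6.2.

**Scope of the model.** The upper bounds use random projections and permutation thresholds. The lower bounds use the finite precision in Definition 1, and they do not cover projections learned from the samples. It would be useful to know how much learning can reduce the required dimension.
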